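# Limits of two-level universality in single- and multiple-arc random matrix models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how far the arc configuration of a hermitian matrix model fixes its large-$N$ two-level correlator. We consider confining $C^2$ potentials with polynomially bounded second derivative, whose effective potential is minimal exactly on finitely many arcs. Every limit of the correlator comes from a Jacobi matrix which has its spectrum in the arcs and is reflectionless where the level density is positive. Conversely, take the arcs of a regular polynomial model, and a compact nowhere dense subset $K$ of their interior which meets each arc. We construct a $C^\infty$ potential whose density vanishes inside the arcs exactly on $K$, and for which all these limits occur along subsequences of $N$. For the single arc $[-2,2]$ the correlator is gaussian whenever the zero set $K$ has measure $|K|=0$. In general the limit points of the standard deviation of ${\rm tr}\,\phi$ lie in $[1-|K|/4,\,1+|K|/4]$, and in our examples they fill this interval.

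## 1 Introduction

The smoothed two-level correlator is among the most robust quantities of random matrix theory. For a polynomial potential with a single arc it is a function of the two edges alone [1], and Ambjørn and Akemann proposed to classify all ensembles by their arcs [2]. Higuchi, Itoi, Nishigaki and Sakai [3] associated the single- and double-arc classes with the gaussian and inverse-gaussian fixed points of the large-$N$ renormalization group. They took the stability of the gaussian point in the space of all couplings as evidence that a perturbation which keeps one arc also keeps the correlator.

For several arcs this classification has since been corrected. The correlator oscillates with $N$ [4, 5], and for regular analytic potentials it is that of a finite-gap Jacobi matrix fixed by the edges and the filling fractions [6, 7]. For one arc it has been confirmed for analytic potentials [6, 8, 10], and for sufficiently smooth ones whose density has no interior zeros, or finitely many at the price of conditions on the test function [9, 14]. To our knowledge it has not been decided whether a single arc suffices for a general smooth potential.

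In this letter we show that it does not, and we find the exact extent of the failure. We first prove, for $C^2$ potentials under the hypotheses of sect. 2, that every limit is reflectionless on the set where the density is positive (Theorem 1). Next we prove that no further constraint holds in general. For a prescribed compact nowhere dense zero set, interior to the arcs of a regular polynomial model and meeting each of them, a generic smooth potential has all such limits (Theorem 2). Finally we specialize to one arc. We obtain sharp bounds on the variance of ${\rm tr}\,\phi$, and we identify quasi-analyticity as the exact smoothness threshold for universality (Theorem 3). Our examples are not analytic, so the computations of ref. [3] are unaffected.

Theorem 1 is an analogue, for the varying weight $e^{-NV}$, of the theorems of Rakhmanov [11] and Remling [12]. Its proof uses the ladder equations applied to two-band models in ref. [4]. For Theorem 2 we adapt the finite-gap approximation of Poltoratski and Remling [13] and Totik's discretization of potentials [14]. The main new step is Lemma 3. It uses narrow wells that each trap one eigenvalue, as at the birth of a cut [21], to imitate a barrier without creating one.

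## 2 Renormalization group step and Jacobi matrices

We consider $N\times N$ hermitian matrices with the weight $\exp[-N\,{\rm tr}\,V(\phi)]$. We assume that $V\in C^2(\mathbf R)$, that $V''$ grows at most polynomially, and that $V(x)/\log|x|\to\infty$. Put
$$U_f(z)=\int\log|z-y|\,f(y)\,dy .$$
The level density $\rho_N$ converges weakly to the equilibrium density $\rho$ [8]. After a constant is added to $V$, the latter is characterized by
$$\Phi:=V-2U_\rho\ge0,\qquad \Phi=0\ \text{ on }{\rm supp}\,\rho .$$
It is continuous, and on its support it obeys the loop equation [15]
$$\pi^2\rho(x)^2=\int\frac{V'(x)-V'(y)}{x-y}\,\rho(y)\,dy-\frac{V'(x)^2}{4}. \tag{1}$$
Our last standing hypothesis is that $S=\{\Phi=0\}$ is a finite union of nondegenerate intervals, the arcs. We write $E=\{\rho>0\}$. If $E$ is dense in $S$, then $S$ is the support.

We also need the weights $w=e^{-NV-W}$, where $W$ is a fixed $C_c^\infty$ function plus an integer multiple of $V$. Let $\pi_n$ be the monic orthogonal polynomials of $w$, let $h_n=\int\pi_n^2w$, and let $\psi_n=\pi_n\sqrt{w/h_n}$. Then
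$$x\psi_n=r_{n+1}\psi_{n+1}+s_n\psi_n+r_n\psi_{n-1},\qquad r_n^2=\frac{h_n}{h_{n-1}},\qquad s_n=\int x\psi_n^2\,dx . \tag{2}$$
The limit of $\rho_N=N^{-1}\sum_{n<N}\psi_n^2$ does not depend on $W$. Indeed, a bounded $W$ changes probabilities by a factor $e^{O(N)}$, while deviations from $\rho$ cost $e^{-cN^2}$. A multiple of $V$ amounts to changing the number of terms in the sum by a constant.

The integral over $n$ eigenvalues is $n!\,h_0\cdots h_{n-1}$. The renormalization group step of ref. [3], which integrates out one eigenvalue, therefore produces the factor $h_N$. We record the neighbouring steps in the matrix
$$(J_N)_{jk}=\int x\,\psi_{N+j}\psi_{N+k}\,dx\qquad(j,k\in\mathbf Z),$$
with $\psi_n=0$ for $n<0$. At fixed weight, one step shifts this matrix by one site. For polynomials $f,g$ the connected correlator is exactly
$$\langle{\rm tr}f(\phi)\,{\rm tr}\,g(\phi)\rangle_c=\sum_{j<0\le k}f(J_N)_{jk}\,g(J_N)_{jk}. \tag{3}$$
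In particular the variance of ${\rm tr}\,\phi$ is $r_N^2$. As in refs. [7, 10], it suffices to find the entrywise limits of $J_N$.

For a union $\Sigma$ of $p$ disjoint closed intervals, let $\sigma_\Sigma$ be the monic polynomial with simple zeros at the $2p$ endpoints.

**Lemma 1.** *Let ${\rm supp}\,\rho\subset\Sigma$, $k\in\mathbf Z$ and $\delta>0$. If $\deg P\le N+k$ and ${\rm dist}(z,\Sigma)\ge\delta$, then*
$$|P(z)|^2e^{-2NU_\rho(z)}\le C(1+|z|)^{2k}\int_\Sigma|P|^2e^{-2NU_\rho}dx , \tag{4}$$
*with $C$ independent of $N$, $P$ and $z$.*

*Proof.* Let $g_\Sigma$ be the Green function with pole at infinity. Multiplied by $|\sigma_\Sigma|^{1/2}e^{-(2k+p)g_\Sigma}$, the left side is continuous and bounded, and it is subharmonic off $\Sigma$. So it is at most its mean with respect to harmonic measure at $z$. By Harnack's inequality, that measure has density at most $C_\delta|\sigma_\Sigma|^{-1/2}$. ∎

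We now recall some spectral theory [13, 17]. Let $J$ be a bounded two-sided Jacobi matrix with entries $r_k>0$ and $s_k$. Let $m_+$ and $m_-$ be the corner elements of $(z-J_\pm)^{-1}$, where $J_+$ and $J_-$ are the restrictions to $k\ge0$ and $k<0$. The block of $(z-J)^{-1}$ at the sites $0,-1$ is
$$G=\begin{pmatrix}1/m_+&-r_0\\-r_0&1/m_-\end{pmatrix}^{-1}. \tag{5}$$
One calls $J$ *reflectionless* on $E$ if $r_0^2m_+\overline{m_-}=1$ at $x+i0$ for almost all $x\in E$. We denote by $\mathcal R(E,S)$ the set of such matrices with spectrum in $S$.

Let $[e_-,e_+]$ be the convex hull of $S$. The function $H=1/G_{00}$ has the two representations
$$H(z)=z-s_0-\int\frac{d\tau(x)}{z-x}=(z-e_-)\exp\int_{e_-}^{e_+}\frac{\xi(x)\,dx}{x-z},\qquad 0\le\xi\le1 . \tag{6}$$
Here $\tau=\tau_++\tau_-$, where $\tau_\pm$ are the spectral measures of the half-lines $\pm k\ge1$, with masses $r_1^2$ and $r_0^2$. Thus $\xi$ and the splitting of $\tau$ determine $J$. We use four facts.

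(a) For nonempty open $E$, the matrix $J$ is reflectionless exactly when $\xi=\frac12$ and $\tau_+=\tau_-$ on $E$. For such data, entrywise convergence is equivalent to weak convergence of $\xi\,dx$ and $\tau_+$. In particular $\mathcal R(E,S)$ is compact.

(b) If the oscillation of $\xi$ near $x$ is less than one, then $H(x+i\eta)=o(1/\eta)$, and $\tau$ has no atom at $x$. Here $\xi$ is extended by $1$ to the left of $e_-$ and by $0$ to the right of $e_+$.

(c) In a gap of the spectrum, $\xi$ steps from $0$ to $1$ at one point of the closed gap. If that point is interior, it carries an atom which belongs wholly to $\tau_+$ or wholly to $\tau_-$.

(d) For a union $\Sigma$ of $p$ intervals, the data obeying (a) on ${\rm int}\,\Sigma$ and (c) in each gap form the torus $\mathcal T(\Sigma)=\mathcal R({\rm int}\,\Sigma,\Sigma)$. The shift acts on it as a translation. Every orbit is dense if the $p$ harmonic measures of the intervals, seen from infinity, are linearly independent over $\mathbf Q$.

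## 3 Reflectionless limits

**Theorem 1.** *Under the hypotheses of sect. 2, for each weight $e^{-NV-W}$ the sequence $J_N$ is precompact, and all its limits belong to $\mathcal R(E,S)$.*

*Proof.* Apply (4) with $\Sigma=S$. For $n\le N+k$ and ${\rm dist}(x,S)\ge\delta$ it gives
$$\psi_n(x)^2\le C(1+|x|)^{2k}e^{-N\Phi(x)-W(x)}.$$
This region therefore contributes an exponentially small amount to every moment, and each entry of $J_N$ is bounded. Pass to a subsequence with $J_N\to J$. All spectral measures of $J$ are supported in $S$. With $\Psi=(\psi_N,\psi_{N-1})^T$, the measure $\Psi\Psi^Tdx$ converges weakly, and in moments, to the $2\times2$ spectral measure $\mathbf m$ of $J$ at the sites $0,-1$.

Put $v=NV+W$ and
$$D_{jk}(x)=\int\frac{v'(x)-v'(y)}{x-y}\,\psi_j(y)\psi_k(y)\,dy,\qquad c=r_ND_{N,N-1}+\frac{v'}2,$$
$$A_N=\frac1N\begin{pmatrix}r_ND_{N-1,N-1}&-c\\-c&r_ND_{NN}\end{pmatrix},\qquad \Omega=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$
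The ladder equations and their sum rule [16] read
$$\Psi'=N\Omega A_N\Psi,\qquad N^2\det A_N=\sum_{n<N}D_{nn}-\frac{v'^2}{4}. \tag{7}$$
The Christoffel–Darboux formula then gives
$$\rho_N=\frac{r_N}{N}\,(\psi_N'\psi_{N-1}-\psi_{N-1}'\psi_N)=r_N\,\Psi^TA_N\Psi . \tag{8}$$

The difference quotient of $V'$ is continuous, so $A_N$ converges locally uniformly to a continuous symmetric matrix $A$. By (7) and (1), $\det A=\pi^2\rho^2$ on $E$.

Since $N^{-1}(\Psi\Psi^T)'\to0$ as a distribution, the first equation in (7) shows that $\Omega A\mathbf m$ is antisymmetric. Hence $A\mathbf m$ is a scalar measure times the unit matrix. Its trace is fixed by (8), and we obtain
$$2r_0\,A\,\mathbf m=\mathbf 1\,\rho\,dx . \tag{9}$$
In particular $r_0>0$. Replacing $(N,W)$ by $(N+k,W-kV)$ gives $r_k>0$ for every $k$.

By (9), the density of $\mathbf m$ on $E$ has determinant $1/(2\pi r_0)^2$. In other words $4r_0^2\det{\rm Im}\,G(x+i0)=1$ almost everywhere on $E$. On the other hand, (5) implies
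$$4r_0^2\det{\rm Im}\,G=\frac{4r_0^2\,{\rm Im}\,m_+\,{\rm Im}\,m_-}{|1-r_0^2m_+m_-|^2}=1-\left|\frac{1-r_0^2m_+\overline{m_-}}{1-r_0^2m_+m_-}\right|^2 .$$
Thus $J$ is reflectionless on $E$. ∎

## 4 Frozen eigenvalues

Let us set up the class of examples. Fix a regular polynomial potential $V_*$. By this we mean that its density $\rho_*$ is positive inside its support $S$ and has square-root edges, and that $\Phi>0$ off $S$. The gaussian model qualifies, and so does the double well $-\frac12\phi^2+\frac g4\phi^4$ of ref. [3] with $0<g\ne\frac14$. Fix a compact nowhere dense set $K\subset{\rm int}\,S$ which meets every arc. In sects. 4 and 5, $E$ denotes ${\rm int}\,S\setminus K$.

We treat two kinds of test function class $\mathcal D$ at once. The first is $C_c^\infty$, with uniform convergence of each derivative. For the second, fix a log-convex sequence $L_k$ with $\sum L_k/L_{k+1}<\infty$, for instance $L_k=k!^2$. Then $\mathcal D$ consists of the $f\in C_c^\infty$ with $\|f^{(k)}\|_\infty=O(\epsilon^kL_k)$ for every $\epsilon>0$, and it carries the norm $\sup_k\|f^{(k)}\|_\infty/L_k$.

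Both classes are closed under products and under multiplication by analytic functions. Both contain log-concave bumps supported on any given interval, namely infinite convolutions of normalized indicator functions [18].

Let $\mathcal X_0$ be the set of probability densities $\rho=\rho_*+f$ which vanish near $K$, with $f\in\mathcal D$ supported in $S$. Cutting off $\rho_*$ and adding a bump shows that it is nonempty. Let $\mathcal X$ be its completion in the above topology on $f$. To $\rho\in\mathcal X$ we attach the potential
$$V_\rho=V_*+2U_f=2U_\rho+\Phi . \tag{10}$$
Its equilibrium density is $\rho$, and its effective potential is the same $\Phi$ as that of $V_*$. Every $f^{(k)}$ has integral zero, so $\|U_f^{(k)}\|_\infty\le C\|f^{(k)}\|_\infty$. Hence $V_\rho-V_*$ is bounded and is as smooth as $f$.

We call $\rho_0\in\mathcal X_0$ *simple* if its support $\Sigma$ is a finite union of intervals, each of rational mass, and on each of them $\rho_0$ is comparable to a log-concave function. We write $V_0$ and $U_0$ for $V_{\rho_0}$ and $U_{\rho_0}$. The set $\Sigma$ contains a neighbourhood in $S$ of every edge of $S$. The intervals of $S\setminus\Sigma$ carry no density, but they carry no barrier either.

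**Lemma 2.** *Let $\rho_0$ be simple, and let $N$ run through the large multiples of a common denominator of its masses. There are monic polynomials $P_N$ of degree $N$ with $|P_N|\le Ce^{NU_0}$ on $\mathbf R$, where $C$ is independent of $N$.*

*Proof.* Consider an interval of $\Sigma$ on which $N\rho_0$ has mass $n$. Let $X(u)$, $0\le u\le n$, be the point with mass $u$ to its left in that interval. For a log-concave density, $uX'(u)$ increases and $(n-u)X'(u)$ decreases. For $\rho_0$ the same holds up to factors independent of $N$. Consequently
$$X'(u')\asymp X'(u)\quad\text{for }|u'-u|\le\tfrac12\min(u,n-u).$$
Also $cX'(1)\le X'(u)\le CX'(1)/u$ for $u\le1$, and symmetrically at the other end.

Place zeros at $y_j=\int_{j-1}^jX\,du$, and put $l_j=X'(j-\frac12)$. On each cell $[j-1,j]$ we have $X'\ge cl_j$ and $\int|X-y_j|\,du\le Cl_j$. The contribution of the cell to $\log|P_N(x)|-NU_0(x)$ is therefore
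$$\int_{j-1}^j\log\frac{|x-y_j|}{|x-X|}\,du\le\int_{j-1}^j\left[\log\Big(1+\frac{|X-y_j|}{l_j}\Big)+\log\Big(1+\frac{l_j}{|x-X|}\Big)\right]du\le C .$$

Let $u_x\in[0,n]$ be the mass of the interval to the left of $x$, and put $k_j=\min(j,\,n+1-j,\,|j-u_x|)$. If $k_j$ is large, the image of the cell has length at most $Cl_j$ and lies at distance at least $ck_jl_j$ from $x$. Expand the logarithm about $y_j$. The linear term integrates to zero, so the contribution is $O(k_j^{-2})$. The sum over all cells is thus bounded uniformly in $x$ and $N$. ∎

We can now imitate an arbitrary perturbation $W$ inside the class (10).

**Lemma 3.** *Let $\rho_0$ be simple and $w=e^{-NV_0-W}$. Suppose that, along a sequence of $N$, $J_N\to J$ and $h_N$ is bounded. For each neighbourhood $O$ of $J$ there are an integer $M$ and a function $\beta\in\mathcal D$, both independent of $N$, with the following property. For all large $N$ in the sequence, the density $\rho_0+\beta/(N+M)$ lies in $\mathcal X_0$, and the matrix $J_{N+M}$ of its potential lies in $O$.*

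*Proof.* We may suppose that $O$ involves only entries with $|k|<R$. Below, $|n-N|\le R$. All $r_k$ of $J$ are positive, so the $h_n$ are bounded above. They are bounded away from zero by (4) with $z\to\infty$. Fix a small $\epsilon>0$.

*Step 1: a signed charge which produces $W$.* Approximate $W$ uniformly on $S$ by a polynomial $W_1$. Choose a polynomial $Q$ such that $Q/\sqrt{\sigma_S}$ equals $W_1'+O(z^{-2})$ at infinity and has zero integral over each gap of $S$. Then $\frac12(W_1'-Q/\sqrt{\sigma_S})$ is the Cauchy transform of a real density $\nu_0\in L^{3/2}(S)$ of mass zero, and $2U_{\nu_0}-W_1$ is constant on $S$.

Approximate $\nu_0$ in $L^{3/2}$ and use Hölder's inequality. After adding an immaterial constant to $W$, we obtain $\nu\in\mathcal D$ of mass zero, supported in $S$ away from the endpoints of $\Sigma$, with
$$|2U_\nu-W|<\epsilon\quad\text{on }S.$$
Write $\nu=\nu_1+\nu_2$, with $\nu_1$ supported in $\Sigma$ and $\nu_2$ in $S\setminus\Sigma$. Let $B\subset S\setminus\Sigma$ be a compact neighbourhood of ${\rm supp}\,\nu_2$. By (4),
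$$\sup_BP^2e^{-NV_0}\le C_B\int P^2w\,dx\qquad(\deg P\le N+R). \tag{11}$$

*Step 2: point charges.* Cover ${\rm supp}\,\nu_2$ by $M$ non-overlapping cells of length $\eta$. Let $q_i=O(\eta)$ be the charge of the $i$-th cell, and choose $x_i\in E$ in its middle third. This is possible because $K$ is nowhere dense.

If the term of the cell containing $x$ is omitted, then $\sum q_i\log|x-x_i|=U_{\nu_2}(x)+O(\eta\log\frac1\eta)$ uniformly on $S$. The omitted factor $|x-x_i|^{-2q_i}$ differs from $1$ by $O(\eta\log\frac1\eta)$ in the mean over its cell. Hence, as $\eta\to0$,
$$\prod_i|x-x_i|^{-2q_i}\to e^{-2U_{\nu_2}}$$
in $L^1(B)$ and uniformly on $S\setminus B$. Fix $\eta$ so small that $|q_i|<\frac14$, that the relative error on $S\setminus B$ is below $\epsilon$, and that the error in $L^1(B,e^{-2U_{\nu_1}}dx)$ is below $\epsilon/C_B$.

*Step 3: positive charges.* Some $q_i$ may be negative, so we add one unit to each. Choose a probability density $\tilde\rho\in\mathcal D$, supported in ${\rm int}\,\Sigma$, with $M|U_{\tilde\rho}-U_0|<\epsilon$ on $S$. Let $\varphi_\ell\in\mathcal D$ be a fixed nonnegative bump of unit mass, centred at $0$ and rescaled to width $\ell$. Define
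$$\beta=\nu_1-M\tilde\rho+\sum_{i=1}^M(1+q_i)\,\varphi_\ell(x-x_i). \tag{12}$$
For small $\ell$ this function has mass zero and is supported in $E$. It is negative only on a compact subset of $\{\rho_0>0\}$. So $\rho_0+\beta/(N+M)\in\mathcal X_0$ for large $N$.

With $\Pi=\prod(x-x_i)$, the weight of this model at size $N+M$ is
$$\tilde w=e^{-NV_0}\,v_\ell/\Pi^2,\qquad v_\ell=\Pi^2e^{-2U_\beta-MV_0}.$$
Since $e^{U_{\varphi_\ell}(x)}\asymp|x|+\ell$, near $x_i$ we have
$$v_\ell/\Pi^2\asymp(|x-x_i|+\ell)^{-2-2q_i},\qquad v_\ell\le C|x-x_i|^{-2q_i}. \tag{13}$$
As $\ell\to0$, the function $v_\ell$ converges in $L^1(B)$, and locally uniformly away from the $x_i$. Its limit on $S$ is $(1+O(\epsilon))\,e^{-2U_{\nu_1}}\prod|x-x_i|^{-2q_i}$. For small $\ell$ and large $N$ it follows that
$$\int(1+|x|)\,P^2e^{-NV_0}\,|v_\ell-e^{-W}|\,dx\le C\epsilon\int P^2w\,dx\qquad(\deg P\le N+R), \tag{14}$$
where $C$ depends only on $S$. On $B$ this comes from (11) and Step 2. On the rest of a small neighbourhood of $S$ we have $v_\ell e^W=1+O(\epsilon)$. Outside that neighbourhood, (4) makes the contribution exponentially small.

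*Step 4: each well traps an eigenvalue.* Let $\tilde\pi$ be the monic orthogonal polynomial of degree $n+M$ for $\tilde w$, and let $\tilde h$ be its squared norm. The trial polynomial $\Pi\pi_n$ and (14) give
$$\tilde h\le(1+C\epsilon)h_n .$$

For the opposite inequality, let $\ell\to0$ and $N\to\infty$ in any manner, with $n-N$ fixed. The function $u=|\tilde\pi|^2e^{-2NU_0}$ has bounded integral over $\Sigma$, so by (4) it is locally bounded off $\Sigma$. On the union of the two open half-planes and the gap containing $x_i$ we can write $u=|F|^2$ with $F$ holomorphic. Pass to a locally uniform limit $F_\infty$.

Because $\tilde\pi$ is monic, the mean of $u/|z|^{2(n+M-N)}$ over a large circle is at least one. Hence $F_\infty\not\equiv0$. By (13) and Fatou's lemma, $|F_\infty|^2|x-x_i|^{-2-2q_i}$ is integrable near $x_i$, which forces $F_\infty(x_i)=0$. By Hurwitz's theorem, $\tilde\pi$ has a zero $\zeta_i\to x_i$.

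The polynomial $P=\tilde\pi/\prod(x-\zeta_i)$ is monic of degree $n$. Outside the $\delta$-neighbourhoods of the $x_i$, the ratio of $P^2e^{-NV_0}v_\ell$ to $\tilde\pi^2\tilde w$ tends uniformly to one. Inside them $P^2e^{-NV_0}$ is bounded, by (4), so (13) shows that they contribute $O(\delta^{1/2})$. Letting $\delta\to0$ and using (14), we get
$$(1-C\epsilon)h_n\le\int P^2e^{-NV_0}v_\ell\,dx\le\tilde h+o(1).$$
The sequences were arbitrary. Therefore $\tilde h=(1+O(\epsilon))h_n$ for all sufficiently small $\ell$ and large $N$. Fix such an $\ell$.

By (2), the off-diagonal entries of the two Jacobi matrices agree up to $O(\epsilon)$. The polynomial $\Pi\pi_n-\tilde\pi$ is orthogonal to $\tilde\pi$ in $L^2(\tilde w)$, so its squared norm is $O(\epsilon)\tilde h$. The region ${\rm dist}(x,S)>1$ is negligible by (4). The Schwarz inequality and (14) now give
$$\tilde h^{-1}\int x\,\tilde\pi^2\tilde w\,dx=s_n+O(\sqrt\epsilon).$$
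The lemma follows when $\epsilon$ is small enough. ∎

## 5 Realization of all limits

We first approximate a given reflectionless matrix by finite-gap matrices whose bands avoid $K$.

**Lemma 4.** *Let $O$ be a neighbourhood of $J\in\mathcal R(E,S)$, and let $\rho\in\mathcal X_0$. There is a finite union of closed intervals $\Sigma\subset S\setminus K$ which is a neighbourhood of ${\rm supp}\,\rho$ in $S$, has rationally independent harmonic measures, and satisfies $\mathcal T(\Sigma)\cap O\ne\emptyset$.*

*Proof.* Take a finite union of closed intervals $\Sigma_0\subset S\setminus K$ which is a neighbourhood of ${\rm supp}\,\rho$ in $S$. Put $\Delta=S\setminus\Sigma_0$ and write $\tau_+=\theta\tau$. By (a) and (b), $\xi=\theta=\frac12$ on $\Sigma_0$. The data obey (c) in the gaps of $S$. We change them only on $\Delta$, in four steps. By (a), each step moves $J$ as little as we please.

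1. Replace $\theta$ by a continuous function with values in $[0,1]$, close to it in $L^1(\tau)$ and equal to $\frac12$ on $\partial\Delta$. Then $\theta\tau$ depends weakly continuously on $\tau$.

2. Replace $\xi$ by $\epsilon+(1-2\epsilon)\xi$. By (b), $\tau$ now has no atom in $\overline\Delta$.

3. Cut $\Delta$ at points of $E$ into short intervals. On each, replace $\xi$ by a step from $0$ to $1$ with the same mean. Now $\tau|_\Delta$ consists of one atom in each interval. As the mesh tends to zero, $\tau$ converges weakly to the measure of step 2, so the largest of these atoms tends to zero. Going from left to right, assign each atom wholly to $\tau_+$ or to $\tau_-$, in such a way that the distribution function of $\tau_+$ changes by at most the largest atom.

4. Each cutting point is a zero of $H$. Widen it to a very short interval in $E$, on which we put $\xi=\theta=\frac12$.

Let $\Sigma$ be the union of $\Sigma_0$ and these new intervals. By (d), the resulting matrix lies in $\mathcal T(\Sigma)$.

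Since $K$ meets every arc of $S$, each of the $p$ intervals of $\Sigma$ has an endpoint in $E$. Moving this endpoint outwards lowers the harmonic measure of every other interval at a nonzero rate, by Hadamard's variational formula. The sum of the measures stays equal to one. Hence the Jacobian of the first $p-1$ measures with respect to these $p-1$ endpoints is strictly diagonally dominant, as in ref. [19]. An arbitrarily small move therefore makes the $p$ measures rationally independent. ∎

**Theorem 2.** *Let $V_*$ be a regular polynomial potential with support $S$. Let $K\subset{\rm int}\,S$ be compact and nowhere dense, and let it meet every arc. For all $\rho$ in a dense $G_\delta$ subset of $\mathcal X$, the smooth potential $V_\rho$ has the following properties.*

*(i) Its level density has support $S$ and square-root edges, and is positive exactly on $E={\rm int}\,S\setminus K$. Its effective potential is positive off $S$.*

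*(ii) The set of limit points of $J_N$ is exactly $\mathcal R(E,S)$.*

*Proof.* Positivity on a given compact subset of $E$ is an open and dense condition in $\mathcal X$. So (i) holds on a dense $G_\delta$, and there Theorem 1 gives one inclusion in (ii).

Let $O$ be an open set of matrices which meets $\mathcal R(E,S)$, and let $N_0$ be given. The set of $\rho$ with $J_N\in O$ for some $N\ge N_0$ is open, because at fixed $N$ the entries depend continuously on $V_\rho-V_*$ in the supremum norm. We show that this set is dense. Baire's theorem, applied to a countable base of sets $O$ and to all $N_0$, then finishes the proof.

Given $\rho\in\mathcal X_0$, take $\Sigma$ from Lemma 4. On each interval of $\Sigma$ add to $\rho$ a small log-concave bump supported on that whole interval. Restore the total mass by subtracting a bump where $\rho>0$. With amplitudes chosen to make the masses rational, this gives a simple density $\rho_0$ with support $\Sigma$, as close to $\rho$ as we wish.

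Let $\chi\in C_c^\infty$ be nonnegative, and positive exactly on $S\setminus\Sigma$. For $\lambda>0$ let $J^\lambda$ be a limit of $J_N$ for the weight $e^{-NV_0-\lambda\chi}$, along a subsequence of the $N$ of Lemma 2. That lemma gives
$$h_N\le C\int e^{-N\Phi}dx=O(1).$$
By Theorem 1, $J^\lambda\in\mathcal R({\rm int}\,\Sigma,S)$. By (4), on compact subsets of $S\setminus\Sigma$ we have
$$\psi_{N+k}^2\le C_k\,e^{-\lambda\chi},$$
with $C_k$ independent of $N$ and $\lambda$. So any limit $J^\infty$ of $J^\lambda$ as $\lambda\to\infty$ has its spectrum in $\Sigma$. By (a), it lies in $\mathcal T(\Sigma)$.

By (d), the shift of $J^\infty$ by some $k$ sites lies in $O$. The same is then true of $J^\lambda$ for some finite $\lambda$. This shifted matrix is a limit of $J_{N'}$, with $N'=N+k$, for the weight $e^{-N'V_0-W}$ with $W=\lambda\chi-kV_0$. The norms $h_{N'}$ are bounded, since $h_{N+k}/h_N$ converges.

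Lemma 3 now provides densities $\rho_0+\beta/(N'+M)\in\mathcal X_0$ with $J_{N'+M}\in O$, for arbitrarily large $N'$. They tend to $\rho_0$ in $\mathcal X$, because $\beta$ is fixed. ∎

## 6 Range of the gaussian universality class

We return to a single arc, normalized to $[-2,2]$. The gaussian value of the variance of ${\rm tr}\,\phi$ is then $1$.

**Theorem 3.** *Let $V$ satisfy the hypotheses of sect. 2 with ${\rm supp}\,\rho=S=[-2,2]$. Let $K$ be the set of zeros of $\rho$ in $(-2,2)$.*

*(i) If $|K|=0$, the correlator (3) converges to that of the gaussian ensemble.*

*(ii) Every limit point $r^2$ of $\langle({\rm tr}\,\phi)^2\rangle_c$ satisfies*
$$\Big(1-\frac{|K|}4\Big)^2\le r^2\le\Big(1+\frac{|K|}4\Big)^2 . \tag{15}$$
*For every nonempty compact nowhere dense $K\subset(-2,2)$ there is such a potential, equal to $x^2/2$ plus a bounded $C^\infty$ function, for which all values in (15) occur.*

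*(iii) Let $L_k$ be log-convex. The correlator converges to the gaussian one for all such $V$ with $\sup_S|V^{(k)}|\le C^{k+1}L_k$ if and only if $\sum L_k/L_{k+1}=\infty$.*

*Proof.* (i) Any limit $J$ has $\xi=\frac12$ almost everywhere, so $H=\sqrt{z^2-4}$. Hence $s_0=0$, and $\tau_+$ and $\tau_-$ both equal the semicircle law. Thus $J$ is the free matrix $r_k=1$, $s_k=0$, as in the gaussian ensemble.

(ii) For $J\in\mathcal R(E,S)$ put $m=r_0\sqrt{m_+m_-}\sim r_0/z$. This function maps the upper half-plane to the lower one, and $|m|=1$ almost everywhere on $E$. On $\mathbf R\setminus S$ it is real with $|m|<1$, since $G_{00}=m_+/(1-m^2)$ is finite there. It follows that
$$\log\frac{1+m}{1-m}=\int_{-2}^2\frac{\kappa(x)\,dx}{z-x},\qquad 0\le\kappa\le1,\qquad\kappa=\tfrac12\ \text{ on }E . \tag{16}$$
The coefficient of $1/z$ gives
$$2r_0=2-\frac{|K|}2+\int_K\kappa\,dx .$$
Together with Theorem 1 this proves (15).¹

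Conversely, give $\kappa$ any constant value in $[0,1]$ on $K$. Define $m$ and $r_0$ by (16), and set $m_\pm=m/r_0$. These are Cauchy transforms of a probability measure with infinite support, so they define a Jacobi matrix. It is reflectionless on $E$, and its spectrum lies in $S$ by (5). Every value in (15) is thus attained on $\mathcal R(E,S)$. Now apply Theorem 2 with $V_*=x^2/2$.

(iii) If the sum converges, apply Theorem 2 with the class $\mathcal D$ built on $L_k$ and with a Cantor set $K$ of positive measure. If it diverges, (1) shows that $\rho^2$ belongs on $S$ to the class defined by $L_{k+2}$. That class is quasi-analytic by the Denjoy–Carleman theorem [18]. So $K$ is finite, and (i) applies. ∎

The extreme cases of (15) have a simple meaning. The double well of ref. [3] with $0<g<\frac14$, rescaled to have the arcs $[-2,-a]\cup[a,2]$, has the two limits
$$s_k=0,\qquad r_k=1\pm(-1)^k\frac a2 ,$$
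according to the parity of $N$ [4, 7]. They satisfy $m_+=m_-$, and by (16) they correspond to $\kappa=1$ and $\kappa=0$ on $(-a,a)$.

Now take $K\subset(-a,a)$ with $|K|$ close to $2a$. The resulting single-arc ensemble has exactly the gaussian correlator along one sequence of $N$. Along two other sequences its limits approximate the two double-arc correlators, with an error that vanishes as $|K|\to2a$.

¹ The inequality $r_0\ge|E|/4$ for reflectionless matrices is known [13]. It goes back to Deift and Simon, and its extremal function is Pommerenke's [20].

## 7 Summary

We have shown that the limits of the two-level correlator are governed by two sets: the arcs, and the set on which the level density is positive. For the $C^2$ potentials of sect. 2, every limit comes from $\mathcal R(E,S)$. For generic smooth potentials with a prescribed zero set as in Theorem 2, every element of $\mathcal R(E,S)$ occurs.

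Under these hypotheses, the gaussian universality discussed in ref. [3] extends to every single-arc density which is positive almost everywhere, whatever the number and order of its zeros. In every non-quasi-analytic class it fails for some single-arc potential, and the largest possible failure for ${\rm tr}\,\phi$ is given by (15).

Our examples reach their limits along subsequences whose density we do not control. We do not claim that every potential with $|K|>0$ is non-universal.

## References

[1] J. Ambjørn, J. Jurkiewicz and Yu. Makeenko, *Phys. Lett.* **B251** (1990) 517; E. Brézin and A. Zee, *Nucl. Phys.* **B402** (1993) 613.

[2] J. Ambjørn and G. Akemann, *J. Phys.* **A29** (1996) L555; G. Akemann, *Nucl. Phys.* **B482** (1996) 403.

[3] S. Higuchi, C. Itoi, S. M. Nishigaki and N. Sakai, hep-th/9612237.

[4] E. Kanzieper and V. Freilikher, *Phys. Rev.* **E57** (1998) 6604.

[5] G. Bonnet, F. David and B. Eynard, *J. Phys.* **A33** (2000) 6739.

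[6] P. Deift, T. Kriecherbauer, K. T.-R. McLaughlin, S. Venakides and X. Zhou, *Commun. Pure Appl. Math.* **52** (1999) 1335.

[7] L. Pastur, *J. Math. Phys.* **47** (2006) 103303, math/0608719.

[8] K. Johansson, *Duke Math. J.* **91** (1998) 151.

[9] F. Bekerman, T. Leblé and S. Serfaty, *Electron. J. Probab.* **23** (2018) no. 115; G. Lambert, M. Ledoux and C. Webb, *Ann. Probab.* **47** (2019) 2619.

[10] J. Breuer and M. Duits, *J. Amer. Math. Soc.* **30** (2017) 27.

[11] E. A. Rakhmanov, *Math. USSR Sb.* **46** (1983) 105. For weights divided by polynomials, see G. López Lagomasino, *Math. USSR Sb.* **56** (1987) 207.

[12] C. Remling, *Ann. Math.* **174** (2011) 125.

[13] A. Poltoratski and C. Remling, *Commun. Math. Phys.* **288** (2009) 1007; *Int. Math. Res. Not.* (2011) 3575.

[14] V. Totik, *Weighted Approximation with Varying Weight*, Lecture Notes in Math. 1569 (Springer, 1994).

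[15] P. Deift, T. Kriecherbauer and K. T.-R. McLaughlin, *J. Approx. Theory* **95** (1998) 388.

[16] Y. Chen and M. E. H. Ismail, *J. Phys.* **A30** (1997) 7817; Y. Chen and A. Its, *J. Approx. Theory* **162** (2010) 270.

[17] M. Sodin and P. Yuditskii, *J. Geom. Anal.* **7** (1997) 387; G. Teschl, *Jacobi Operators and Completely Integrable Nonlinear Lattices* (AMS, 2000), chaps. 8 and 9.

[18] L. Hörmander, *The Analysis of Linear Partial Differential Operators I* (Springer, 1983), sect. 1.3.

[19] V. Totik, *Acta Math.* **187** (2001) 139.

[20] P. Deift and B. Simon, *Commun. Math. Phys.* **90** (1983) 389; Ch. Pommerenke, *Arch. Math.* **11** (1960) 270.

[21] B. Eynard, *J. Stat. Mech.* (2006) P07005.
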